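\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\def\bR{{\mathbf{R}}}
\def\bZ{{\mathbf{Z}}}
\def\bK{{\mathbf{K}}}
\def\bF{{\mathbf{F}}}
\def\bM{{\mathbf{M}}}
\def\bW{{\mathbf{W}}}
\def\bC{{\mathbf{C}}}
\def\cA{{\cal A}}
\def\cC{{\cal C}}
\def\cE{{\cal E}}
\def\cH{{\cal H}}
\def\cK{{\cal K}}
\def\cO{{\cal O}}
\def\cT{{\cal T}}
\def\cX{{\cal X}}
\def\cY{{\cal Y}}
\def\cZ{{\cal Z}}
\def\SDP{{\cal SDP}}
\def\EXP{{\cal EXP}}
\def\qed{\ \hfill$\square$\par\smallskip}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf #1$^o$.}}

\title{On Recognizing Well-Structured Convex Problems:\\ Libraries of Cones Beyond the Semidefinite Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A modelling system like {\tt CVX} rests on a library of cones, and a problem is ``well-structured'' when it has an exact representation over this library. We study libraries made of all semidefinite cones and further cones of bounded dimension definable in an o-minimal structure, such as the exponential and power cones. For every such library we show that no algorithm recognizes the representable compact convex semialgebraic sets, even in a fixed dimension (depending on the library), and even among sets known to be representable with one additional cone. Recognizing representable convex-concave functions and monotone vector fields is undecidable as well. We also show that the exponential cone is indispensable for problems with algebraic data: for every finite collection of semialgebraic cones, some compact convex semialgebraic set is representable via semidefinite and exponential cones, but not via semidefinite cones and the collection. Whether exponential cones can be eliminated in favor of semidefinite ones is undecidable, and when they can, the size of the result has no computable bound.
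\end{abstract}

\section{Introduction}
To pass a convex problem to an Interior-Point solver, one rewrites it as a conic problem on a cone from the family $\cK$ supported by the solver. The rewriting is done by a calculus of $\cK$-representable sets and functions \cite{BTN}, which is automated in {\tt CVX} \cite{cvx} and similar systems. Juditsky and Nemirovski \cite{JN} developed such a calculus, for a general family $\cK$, for convex-concave saddle point problems and for variational inequalities (VI) with monotone operators; its saddle point part is implemented in \cite{DSP}. A calculus supplies sufficient conditions only. When a problem is rejected, the user does not know whether the rules are too poor, the library is too small, or the problem was merely written in an unlucky form. This raises two questions. Is there a library for which the calculus can be completed to a decision procedure? And does the exponential cone, which modern libraries contain along with the semidefinite ones, add anything for problems with algebraic data?

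Most of what is known concerns the semidefinite family. The question of what it can represent was raised in \cite{ICM}. Broad sufficient conditions are given in \cite{HN,Sch25}. Scheiderer \cite{Sch18} found convex semialgebraic sets with no semidefinite representation, and Bodirsky, Kummer and Thom \cite{BKT} related representability of cones of nonnegative polynomials to sums of squares with fractional exponents. Limitations of products of small cones are studied in \cite{Fawzi,Averkov,Saunderson}. Undecidability is known for positivity of sequences of polynomials in a growing number of variables, see, e.g., \cite{DKN}. In contrast, convexity of a single semialgebraic set is decidable by Tarski's theorem, and so is the existence of a semidefinite representation of any given size.

Our subject is the libraries which go beyond the semidefinite cones. We answer the first question in the negative for {\sl every} library obtained from the semidefinite one by adding tame cones of bounded dimension (Theorem \ref{th1}). We answer the second in the affirmative, and show that the gain from the exponential cone has no computable bound (Theorem \ref{th2}). The results are stated in Section \ref{results}. Both come from one construction, which converts a system of linear functional equations into a convex set. Representations of the set correspond to solutions of the system, and the library determines which functions are allowed as solutions. Section \ref{necessary} extracts such functions from a representation, Sections \ref{equations} and \ref{sets} carry out the construction, and Section \ref{proofs} applies it to two systems.

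Several ingredients come from earlier work. The passage from a representation to a factorization is due to Gouveia, Parrilo and Thomas \cite{GPT}. Proposition \ref{invariant} extends to general libraries, by a different argument, the obstruction found in \cite{BKT} for semidefinite cones. Lemma \ref{rigid} develops the argument used for the Horn form by Powers and Reznick \cite{PR}. Simulation of machines by piecewise affine maps is classical, see \cite{KCG}.

\section{Preliminaries}\label{prelim}
As in \cite{JN}, a {\sl family} $\cK$ consists of regular cones, contains $\bR_+$, and is closed under finite direct products and duality.

\smallskip\noindent$\bullet$ A set $S$ is {\sl $\cK$-representable} if
\begin{equation}\label{repr}
S=\{x:\exists u:\ c-Ax-Bu\in\bK\},\qquad \bK\in\cK,
\end{equation}
with arbitrary real data $A,B,c$. The {\sl size} of the representation is $\dim\bK$. Following \cite{JN}, a continuous convex-concave function $\psi$ on $\cX\times\cY$ is $\cK$-representable if $\psi(x,y)=\inf\{g^Ty+t:[g;t;x]\in\cZ\}$ on $\cX\times\cY$ for a $\cK$-representable set $\cZ$. A {\sl $\cK$-representation} of a continuous monotone field $F$ on $\cX$ is a $\cK$-representable set $\cT$ of triples $[t;g;x]$, stable under increasing $t$, which contains $[x^TF(x);F(x);x]$ for all $x\in\cX$ and whose elements satisfy
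$$
x\in\cX,\qquad t-g^Ty\geq (x-y)^TF(y)\quad\forall y\in\cX .
$$
An {\sl almost representation} is only required to contain the triples $[t;F(x);x]$ with $t>x^TF(x)$.

\smallskip\noindent$\bullet$ Given an o-minimal expansion of the real field \cite{vdD}, we call {\sl tame} the sets and maps definable in it with parameters. Examples are the semialgebraic structure and the structure generated by the exponential function \cite{Wilkie}. We use the following standard facts: tame families of nonempty sets have tame selections, tame functions are measurable, bounded tame univariate functions have limits at infinity, and tame discrete subsets of $\bR$ are finite.

\smallskip\noindent$\bullet$ We denote by $\SDP$ the family generated by the semidefinite cones. Adding the exponential cone gives the family $\EXP$. Adding to $\SDP$ all tame regular cones of dimension $\leq\rho$, where $\rho\geq1$, gives the family $\cK_\rho$. A family $\cK\supset\SDP$ is {\sl of finite type} if, for some structure and some $\rho$, all its cones are $\cK_\rho$-representable. For instance, the family generated by the Lorentz, semidefinite, exponential and power cones is of finite type, with $\rho=3$.

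The next lemma is standard, cf. \cite{GPT,GN}.
\begin{lemma}\label{dual}
Let $\cK$ be $\SDP$, $\EXP$ or $\cK_\rho$, and let $S\neq\emptyset$ be given by {\rm(\ref{repr})}. Let $\bF$ be the smallest face of $\bK$ containing all feasible slacks $c-Ax-Bu$, and let $\bF^*$ be its dual within ${\rm Lin}\,\bF$. A linear form $\ell$ is nonnegative on $S$ if and only if there are $V\in\bF^*$ and $v\geq0$ with
\begin{equation}\label{slack}
\ell(x)=\langle V,c-Ax-Bu\rangle+v\quad\hbox{whenever }c-Ax-Bu\in{\rm Lin}\,\bF .
\end{equation}
The dual cone, the closed conic hull, the closure and the support function of $S$ are $\cK$-representable, with sizes bounded computably in terms of $\dim x$ and $\dim\bK$.
\end{lemma}
{\bf Proof.} Some feasible slack lies in the relative interior of $\bF$, so (\ref{slack}) is the Conic Duality Theorem. Faces of semidefinite cones are isomorphic to semidefinite cones, proper faces of 3D cones are polyhedral, and faces of tame cones are tame. Hence $\bF^*$ is $\cK$-representable. Since (\ref{slack}) is a system of linear equations on $\ell,V,v$, it represents the dual cone $S^*$. The other objects are obtained from $S^{**}$, $(S\times\{1\})^{**}$ and $(S\times\{1\})^*$. \qed

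\noindent$\bullet$ A {\sl log-polynomial} is a function on the open positive orthant which is a finite sum of terms $cx^\alpha(\ln x)^\beta$, with real {\sl exponent} vectors $\alpha$ and nonnegative integer vectors $\beta$. It is a {\sl signomial} if there are no logarithms, and a {\sl rational signomial} if, in addition, the exponents are rational. We make the following convention: {\em $\cE$ stands for the rational signomials when the structure is the semialgebraic one, and for all log-polynomials otherwise.} Looking at the growth along the curves $x={\rm e}^{\lambda u}$, $\lambda\to\infty$, with generic $u$, one sees that
\begin{quote}
{\bf(N)} if $|h|\leq g$, where $h$ is a log-polynomial and $g$ is a signomial, then the exponents of $h$ lie in the Newton polytope of $g$ (the convex hull of its exponents), and the terms of $h$ at the vertices of this polytope contain no logarithms. In particular, bounded log-polynomials are constant.
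\end{quote}

\noindent$\bullet$ The {\sl dilates} of $h$ are the functions $h(y\circ x)$, where $y>0$ and $\circ$ is the entrywise product. The {\sl rank} of $h$ is the dimension of their span, that is, the rank of the kernel $h(y\circ x)$. A bound on the rank survives pointwise limits, and the rank of a signomial is the number of its terms. We put
$$
\Sigma_\rho=\Big\{\hbox{finite sums }\sum_l\theta_l^2+\sum_lf_l:\ \theta_l,f_l\in\cE,\ f_l\geq0,\ {\rm rank}\,f_l\leq\rho\Big\}.
$$
This cone is preserved under multiplication by monomials with positive coefficients and rational exponents, and under substitution of such monomials for the variables. Moreover,
\begin{quote}
{\bf(L)} if $g(\lambda,t)\in\Sigma_\rho$ has a finite limit as $\lambda\to0$ for every $t$, then the limit is in $\Sigma_\rho$.
\end{quote}
Indeed, all $\theta_l$ and $f_l$ stay bounded, so each converges to its coefficient of $\lambda^0(\ln\lambda)^0$.

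\section{Main results}\label{results}
\subsection{Convex sets}
Fix a two-counter machine for which the set $\cH$ of those $k=0,1,2,\dots$ for which the machine halts, when started with counters $(k,0)$, is undecidable \cite{Minsky}. We call a sequence of semialgebraic sets {\sl computable} if an algorithm, given $k$, describes the $k$-th set by a Boolean combination of polynomial inequalities with integer coefficients.

\begin{theorem}\label{th1}
For every $\rho\geq1$ there exist a dimension $n_\rho$, a regular semialgebraic cone $\bW$, and a computable sequence of compact convex sets $\cC_k\subset[-1,1]^{n_\rho}$ containing $0$, such that
\begin{itemize}
\item[\rm(a)] if $k\in\cH$, then $\cC_k$ is $\SDP$-representable;
\item[\rm(b)] if $k\notin\cH$, then $\cC_k$ is not $\cK_\rho$-representable, whatever the o-minimal structure;
\item[\rm(c)] every $\cC_k$ has a representation on a product of semidefinite cones and $\bW$, of size bounded by a computable function of $k$.
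\end{itemize}
Consequently, for every family $\cK$ of finite type, $\cK$-representability of compact convex semialgebraic sets of a certain fixed dimension is undecidable.
\end{theorem}

\begin{theorem}\label{th2}
For every $\rho\geq1$ there exist a dimension $n'_\rho$ and a computable sequence of compact convex sets $\cC'_k\subset[-1,1]^{n'_\rho}$ containing $0$, such that
\begin{itemize}
\item[\rm(a)] if $k\in\cH$, then $\cC'_k$ is $\SDP$-representable;
\item[\rm(b)] if $k\notin\cH$, then $\cC'_k$ has no representation via semidefinite cones and semialgebraic cones of dimension $\leq\rho$;
\item[\rm(c)] every $\cC'_k$ has an $\EXP$-representation of size bounded by a computable function of $k$.
\end{itemize}
\end{theorem}

\paragraph{Discussion.} In both theorems the smallest size of an $\SDP$-representation, $k\in\cH$, is bounded by no computable function of $k$. Otherwise Tarski's algorithm would decide $\cH$, since one can always take $\dim u\leq\dim\bK$ in (\ref{repr}). In view of item (c) of Theorem \ref{th2}, eliminating the exponential cones, even when possible, increases the size beyond any computable bound in terms of the description of the set. Note also that, by Theorem \ref{th1}, every property of sets lying between $\SDP$- and $\cK_\rho$-representability is undecidable.

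The theorems concern exact representations, and those in Theorem \ref{th2}(c) have irrational data. We make no claim about families not containing $\SDP$, such as the conic quadratic one, or about families which are not of finite type.

\subsection{Saddle point problems and variational inequalities}
Let $\cC\subset\cX=[-1,1]^n$ be a closed convex semialgebraic set containing $0$, and put
$$
f(x)=\hbox{$1\over2$}\,{\rm dist}^2(x,\cC),\qquad F(x)=\nabla f(x),\qquad \psi(x,y)=f(x)+x^Ty-f(y).
$$
The field $F$ is monotone and Lipschitz continuous, and $\psi$ is convex-concave and continuously differentiable. Both are semialgebraic, with descriptions computable from that of $\cC$.

\begin{proposition}\label{vi}
Let $\cK$ be $\SDP$, $\EXP$ or $\cK_\rho$. Then $\cK$-representability of $\cC$, of $(F,\cX)$, of $\psi$ on $\cX\times\cX$, and almost $\cK$-representability of $(F,\cX)$ are all equivalent. Hence, for every family of finite type, representability of semialgebraic monotone fields and of semialgebraic convex-concave functions on boxes is undecidable.
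\end{proposition}
{\bf Proof.} If $\cC$ is representable, then so are $f$ and, by Lemma \ref{dual}, its Fenchel transform $f_*(g)={1\over2}\|g\|_2^2+\max_{x\in\cC}g^Tx$. As in \cite{JN}, the constraints $x\in\cX$, $t\geq f(x)+f_*(g)$ represent $(F,\cX)$. Besides this, $\psi(x,y)=\min_g[(x-g)^Ty+f(x)+f_*(g)]$.

If $\cT$ almost represents $(F,\cX)$, then $\{x:[0;0;x]\in{\rm cl}\,\cT\}$ contains $\cC$ and consists of weak solutions to the VI. These are the minimizers of $f$ on $\cX$, so this set is $\cC$. If $\psi$ is representable, then setting $y=0$ we get a representable set whose closure is the epigraph of $f$ on $\cX$. In both cases $\cC$ is representable by Lemma \ref{dual}. The last claim follows from Theorem \ref{th1}(a,b). \qed

\section{What a conic representation implies}\label{necessary}
From now on $\rho$ and the o-minimal structure are fixed.
\subsection{Main observation}
\begin{proposition}\label{invariant}
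Let $p(y)=\sum_{\alpha\in I}p_\alpha y^\alpha$ be a rational signomial in $m$ variables. Let $S\subset\bR^I$ be $\cK_\rho$-representable. Assume that for every $y>0$ the set $S$ contains a positive multiple of $(y^\alpha)_{\alpha\in I}$, and the form $X\mapsto\sum_\alpha p_\alpha y^\alpha X_\alpha$ is nonnegative on $S$. Then $p\in\Sigma_\rho$.
\end{proposition}
{\bf Proof.} {\bf 1$^o$.} Apply (\ref{slack}) to the point associated with $y$ and the form associated with $y'$, selecting all data as tame functions of $y$ and of $y'$, respectively. On a semidefinite factor of $\bF$ we have $\langle V,U\rangle=\|V^{1/2}U^{1/2}\|_{\rm Fro}^2$. Therefore
$$
p(y\circ y')=\sum_l\Theta_l(y,y')^2+\sum_lF_l(y,y'),
$$
where the kernels $\Theta_l,F_l$ are tame and of finite rank, $F_l\geq0$, and ${\rm rank}\,F_l\leq\rho$.

\step{2} The function $\Theta_l(t\circ y,y^{-1})$ is bounded in absolute value by $\sqrt{p(t)}$. So the iterated limit
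$$
\theta_l(t)=\lim_{y_1\to\infty}\cdots\lim_{y_m\to\infty}\Theta_l(t\circ y,y^{-1})
$$
exists and is tame. Rescaling $y$ does not affect the limit, whence $\theta_l(t\circ t')=\lim\Theta_l(t\circ y,t'\circ y^{-1})$ and ${\rm rank}\,\theta_l\leq{\rm rank}\,\Theta_l$. Defining $f_l$ from $F_l$ in the same way, we get $p=\sum_l\theta_l^2+\sum_lf_l$, with $f_l\geq0$ of rank $\leq\rho$.

\step{3} It remains to check that a tame function $h$ of finite rank belongs to $\cE$. Dilations act on the span $H$ of the dilates of $h$ by a measurable, hence continuous, representation. It has the form $y\mapsto\exp(\sum_jD_j\ln y_j)$ with commuting $D_j$. Thus $h$ is a log-polynomial with possibly complex exponents $\alpha$, and for each of them the real part of $t^\alpha$ lies in $H$ and is tame. A nonreal $\alpha$ would give an infinite discrete set of zeros on a line, so $\alpha$ is real. In the semialgebraic case $\alpha$ must be rational. Also, if logarithms occurred, $H$ would contain a function $t^\alpha\ell(\ln t)$ with $\ell$ affine and nonconstant, which is not semialgebraic. \qed

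\subsection{Extracting multipliers}
Put $\chi(w)=1+w+\dots+w^\rho$. Consider positive variables $\eta_i,\zeta_i,w_i$, $i\leq m$, and set
$$
d_i=\eta_i-\zeta_i\chi(w_i),\qquad Z_0=\{d_1=\dots=d_m=0\}.
$$
For $s=1,2$, we call a log-polynomial in these variables {\sl $s$-admissible} if the $\eta$-exponents $\gamma$ of its terms satisfy $\gamma\geq0$, $\sum_i\gamma_i\leq s$, and its only terms with some $\gamma_i=s$ are constant multiples of $\eta_i^s$. The following lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{rigid}
Let a log-polynomial $h$ vanish on $Z_0$.

{\rm(i)} If $h$ is $1$-admissible, then $h=\sum_ic_id_i$ with constant $c_i$.

{\rm(ii)} If $h$ is $2$-admissible, nonnegative and of rank $\leq\rho$, then $h=0$.
\end{lemma}
Item (ii) is what prevents the additional cones from helping.

\begin{proposition}\label{mult}
Let $r_e$ be finitely many linear combinations of $d_1,\dots,d_m$ with constant coefficients, let $t$ be further variables, and assume that
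$$
P=P_0(t)+\sum_i\Big[\eta_iq_i(t)+\zeta_i\sum_{j=0}^\rho w_i^jq_{ij}(t)\Big]+\sum_er_e^2\ \in\ \Sigma_\rho ,
$$
where $P_0,q_i,q_{ij}$ are rational signomials. Then there are $\phi_e(t)\in\cE$ such that, with $\Phi_i(t)$ defined by $\sum_e\phi_er_e=\sum_i\Phi_id_i$,
$$
q_i+\Phi_i\in\Sigma_\rho,\qquad q_{i0}-\Phi_i\in\Sigma_\rho\qquad\forall i .
$$
If $P_0$ is constant, then so are the $\Phi_i$.
\end{proposition}
{\bf Proof.} Let $P=\sum_l\theta_l^2+\sum_lf_l$. For fixed $t$ we have $P\leq{\rm const}\cdot g^2$ with $g=1+\sum_i(\eta_i+\zeta_i+\zeta_iw_i^\rho)$. By (N), $\theta_l$ is $1$-admissible and $f_l$ is $2$-admissible. Call the sum of the $\eta$- and $\zeta$-exponents of a term its {\sl degree}, and denote by $h^{[a]}$ the part of $h$ of degree $a$. By (N) again, $\theta_l^{[0]}$ depends on $t$ only. Below we scale $(\eta,\zeta)$ by a factor $\lambda\to\infty$.

\step{1} At a common zero of the $r_e$ we have $P=O(\lambda)$, so the part of $\theta_l$ of degree $>1/2$ vanishes there. These common zeros include $Z_0$. By Lemma \ref{rigid}(i), the part in question equals $\sum_ic_{li}(t)d_i=\theta_l^{[1]}$. The vector $(d_1,\dots,d_m)$ takes all values in $\bR^m$, and this linear form in it vanishes whenever all $r_e$ do. Hence $\theta_l^{[1]}$ is a combination of the $r_e$ with coefficients from $\cE$ depending on $t$.

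\step{2} For fixed $t$, let $\lambda^a(\ln\lambda)^bf^*$ be the leading term of the scaled $f_l$. The function $f^*$ is nonnegative and lies in the span of the dilates of $f_l$, so it is $2$-admissible and of rank $\leq\rho$. If $\lambda^a(\ln\lambda)^b$ grew faster than $\lambda$, then $f^*$ would vanish on $Z_0$, contradicting Lemma \ref{rigid}(ii). So $f_l=O(\lambda)$, and $f_l^{[1]}=\lim f_l/\lambda$ is nonnegative and of rank $\leq\rho$.

\step{3} By 1$^o$, the degrees in $\theta_l$ lie in $[0,1/2]\cup\{1\}$. Therefore
$$
P^{[1]}-2\sum_l\theta_l^{[0]}\theta_l^{[1]}=\sum_l\big(\theta_l^{[1/2]}\big)^2+\sum_lf_l^{[1]}\in\Sigma_\rho .
$$
Write $-2\sum_l\theta_l^{[0]}\theta_l^{[1]}$ as $\sum_e\phi_er_e$. Set $\eta_i=1$, let all other $\eta$-, $\zeta$- and $w$-variables be equal and tend to $0$, and use (L). This gives $q_i+\Phi_i\in\Sigma_\rho$. The same with $\zeta_i=1$ gives $q_{i0}-\Phi_i\in\Sigma_\rho$. Finally, $(\theta_l^{[0]})^2\leq P_0$ and $(\theta_l^{[1]})^2\leq\sum_er_e^2$. So for constant $P_0$ the functions $\theta_l^{[0]}$ and $c_{li}$ are bounded, hence constant. \qed

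\section{From functional equations to inequalities}\label{equations}
\subsection{Certificates}
An {\sl AM--GM expression} is $\sum_i\lambda_iP_i-\prod_iP_i^{\lambda_i}$, where the $P_i$ are monomials with positive coefficients and the weights $\lambda_i\geq0$ sum up to $1$. For signomials $f,g$ we write $f\preceq g$ if $g-f$ is a finite sum of squares of signomials and AM--GM expressions. Such a {\sl certificate} is {\sl rational} if all its exponents and weights are. We will need the fact that
\begin{equation}\label{power}
(\tau^a-1)^2\preceq(\tau-1)^2,\qquad 0\leq a\leq1,
\end{equation}
rationally for rational $a$. Indeed, the difference equals
$$
2\big[\lambda\tau^2+(1-\lambda)\tau^a-\tau\big]+\big[\lambda'\tau^2+(1-\lambda')\tau^a-\tau^{2a}\big],\qquad\lambda={1-a\over2-a},\quad\lambda'={a\over2-a}.
$$

\subsection{Systems}
A {\sl system} in positive variables $t=(t_1,\dots,t_\nu)$ has finitely many unknown functions $\phi_e(t)$, $e=0,1,\dots$ The exponents of $\phi_e$ must lie in a given rational polytope $G_e\subset[0,1]^\nu$. Here $G_0=\{\gamma_0\}$, and it is required that $\phi_0=t^{\gamma_0}$. There are finitely many equations, indexed by $q$:
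\begin{equation}\label{system}
\phi_q(t):=\sum_eb_{qe}\phi_e(t)=0\quad\hbox{whenever }t_j=\tau_{qj}\hbox{ for all }j\in J_q .
\end{equation}
The data $b_{qe}\in[-1,1]$ and $\tau_{qj}\in(0,1]$ are rational, and $J_q\subset\{1,\dots,\nu\}$. A solution is {\sl small} if $\phi_e=\sum_\gamma c_{e\gamma}t^\gamma$ are finite or infinite series with $\sum_{e,\gamma}|c_{e\gamma}|\leq3$.

\begin{proposition}\label{ineq}
Given a system, one can compute a signomial
\begin{equation}\label{sigma}
\sigma(x)=\sum_lx^{a_l}\ell_l(x)^2,\qquad x=(x_1,\dots,x_n),
\end{equation}
with rational vectors $a_l$ and rational affine forms $\ell_l$, such that:

{\rm(i)} If the system has a small solution, then $\sigma\geq1$. If this solution consists of finite series, then $1\preceq\sigma$. The certificate is rational when the exponents of the solution are, and its number of terms is bounded computably in terms of the system and the number of terms of the solution.

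{\rm(ii)} If $\sigma-\epsilon\in\Sigma_\rho$ for some $\epsilon>0$, then the system has a solution in $\cE$.

\noindent The numbers of variables and summands in {\rm(\ref{sigma})} do not depend on $\gamma_0$.
\end{proposition}
{\bf Proof.} {\bf 1$^o$.} Let $i$ run through both the indices $e$ and the indices $q$. Introduce variables $s$, $\eta_i$ and $\zeta_{i0},\dots,\zeta_{i\rho}$, and put
$$
d_i=\eta_i-\sum_j\zeta_{ij},\qquad r_e=d_e+\sum_qb_{qe}d_q,\qquad L=\sum_{v\in\{0,1\}^\nu}t^{2v},
$$
$$
\omega_e=3\sum_{v\in{\rm Vert}\,G_e}t^v,\qquad\omega_q=3\sum_{j\in J_q}\big[s(t_j/\tau_{qj}-1)^2+L/s\big].
$$
Note that $\sum_e\phi_er_e=\sum_i\phi_id_i$ for any functions $\phi_e$. Let $x$ be the list of all variables, and
$$
S=\sum_er_e^2+3L+\sum_{i\neq0}\eta_i\omega_i+\sum_{i,j}\zeta_{ij}\omega_i,\qquad\sigma={S\over\eta_0t^{\gamma_0}} .
$$
This $\sigma$ has the form (\ref{sigma}).

\step{2} For any solution of the system,
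$$
S-\eta_0t^{\gamma_0}=\sum_e\big(r_e-\hbox{$1\over2$}\phi_e\big)^2+\Big[3L-\hbox{$1\over4$}\sum_e\phi_e^2\Big]+\sum_{i\neq0}\eta_i(\omega_i+\phi_i)+\sum_{i,j}\zeta_{ij}(\omega_i-\phi_i).
$$
Let the solution be small and finite. By the Lagrange identity and AM--GM,
$$
\sum_e\phi_e^2\preceq3\sum_{e,\gamma}|c_{e\gamma}|t^{2\gamma}\preceq9L,\qquad\pm\phi_e\preceq\omega_e .
$$
It remains to show that $\pm\phi_q\preceq\omega_q$. Let $\Delta_\gamma$ be $t^\gamma$ minus the result of substituting $t_j=\tau_{qj}$, $j\in J_q$, into $t^\gamma$. By (\ref{system}), $\phi_q=\sum_{e,\gamma}b_{qe}c_{e\gamma}\Delta_\gamma$. Substituting one variable at a time, we get
$$
\Delta_\gamma=\sum_{j\in J_q}\kappa_jt^{\gamma^j}\big((t_j/\tau_{qj})^{\gamma_j}-1\big),\qquad0<\kappa_j\leq1,\quad\gamma^j\in[0,1]^\nu .
$$
By (\ref{power}),
$$
\pm2t^{\gamma^j}\big((t_j/\tau_{qj})^{\gamma_j}-1\big)\preceq s\big((t_j/\tau_{qj})^{\gamma_j}-1\big)^2+t^{2\gamma^j}/s\preceq s(t_j/\tau_{qj}-1)^2+L/s .
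$$
So $\pm\Delta_\gamma\preceq\omega_q/6$, and $\pm\phi_q\preceq\omega_q$. For infinite series the same estimates hold pointwise. This proves (i).

\step{3} Let $S-\epsilon\eta_0t^{\gamma_0}\in\Sigma_\rho$. Substitute $\zeta_{ij}=\zeta_iw_i^j$ and apply Proposition \ref{mult}. We get $\phi_e(t,s)\in\cE$ with
$$
|\phi_i|\leq\omega_i\quad(i\neq0),\qquad\epsilon t^{\gamma_0}\leq\phi_0\leq3t^{\gamma_0}.
$$
By (N), $\phi_e$ does not depend on $s$, its exponents lie in $G_e$, and $\phi_0$ is a positive multiple of $t^{\gamma_0}$. Setting $t_j=\tau_{qj}$, $j\in J_q$, and letting $s\to\infty$ in $|\phi_q|\leq\omega_q$ yields (\ref{system}). After normalization we have a solution. \qed

\section{From inequalities to convex sets}\label{sets}
We now need a convex set which can be written down without knowing a certificate for $\sigma\geq1$, and yet is representable as soon as there is one.

\begin{proposition}\label{body}
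Given $\sigma\geq1$ of the form {\rm(\ref{sigma})}, one can compute a compact convex semialgebraic subset $\cC\ni0$ of the unit box, in dimension bounded in terms of $\rho$, $n$ and the number of summands in {\rm(\ref{sigma})}, such that:

{\rm(i)} If $1\preceq\sigma$, then $\cC$ is $\EXP$-representable, with size bounded computably in terms of $\sigma$ and the number of terms of the certificate. If the certificate is rational, then $\cC$ is $\SDP$-representable.

{\rm(ii)} If $\cC$ is $\cK_\rho$-representable, then $\sigma-\epsilon\in\Sigma_\rho$ for some $\epsilon>0$.

{\rm(iii)} $\cC$ has a representation of computably bounded size on a product of semidefinite cones and one regular semialgebraic cone $\bW$ depending on $\rho$ only.
\end{proposition}

\subsection{Moment cones}
Take a finite set $B$ of monomials, and finitely many AM--GM expressions whose monomials are positive multiples of squares of members of $B$. The associated {\sl moment cone} consists of the linear functionals $X$ on the span of $B\cdot B$ such that
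$$
X(\theta^2)\geq0\quad\forall\theta\in{\rm Lin}\,B,\qquad X\Big(\prod_iP_i^{\lambda_i}\Big)\leq\prod_iX(P_i)^{\lambda_i}\quad\hbox{for each listed expression}.
$$
It is closed and pointed, contains the evaluations $\delta_y:f\mapsto f(y)$, and is invariant under dilations of the variables. It is $\EXP$-representable, since for nonnegative numbers $z\leq\prod_iz_i^{\lambda_i}$ means $\sum_i\lambda_iz\ln(z/z_i)\leq0$. For rational weights it is $\SDP$-representable \cite[Section 3.3]{BTN}. Given finitely many certificates $f\preceq g$, we can form a moment cone which {\sl respects} them, meaning that $X(f)\leq X(g)$ on the cone.

For two functionals put $(X\circ Y)(x^\alpha)=X(x^\alpha)Y(x^\alpha)$. By the Schur Product Theorem, $X\circ Y$ belongs to the moment cone along with $X$ and $Y$.

Introduce three new variables $\eta,\zeta,w$, and put $d=\eta-\zeta\chi(w)$ and $N=300\rho^3$. Let $\bM_0$ be the moment cone of the set $B_0$ of the monomials
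$$
1,\ \ \eta,\ \ \sqrt\eta,\ \ \sqrt{\eta\zeta},\ \ \eta^{3/4}\zeta^{1/4},\ \ \eta^{1/4}\zeta^{3/4},\ \ \sqrt{\zeta w^j}\ (0\leq j\leq\rho),\ \ \zeta w^{j/2}\ (|j|\leq2\rho).
$$
Define the {\sl overlap} of $X\in\bM_0$ as
$$
o(X)={X(\sqrt{\eta\zeta})^2\over X(\eta)X(\zeta)}\in[0,1],
$$
with $o(X)=1$ if the denominator vanishes. The construction rests on the following alternative, proved in Appendix \ref{appB}.

\begin{lemma}\label{alternative}
Let $X,Y\in\bM_0$, $X(1)=Y(1)=1$, and $\Lambda=X\circ Y$. If $N\Lambda(d^2+1)<\Lambda(\zeta)$, then $\Lambda(\eta)\geq\Lambda(\zeta)/2$ and $\max[o(X),o(Y)]\geq1/2$.
\end{lemma}

\subsection{Proof of Proposition \ref{body}}
{\bf 1$^o$. Conflicts.} Choose an integer $b\geq2$ with $b\geq\|a_l\|_1$ for all $l$, and put
$$
\mu(x)=\sum_{j=1}^n(x_j^{b/2}-x_j^{-b/2})^2,\qquad c={2^{-b}\over72(2n+1)},
$$
$$
p=N(d^2+1+\zeta\mu)+\eta\big(\hbox{$1\over2$}+c^{-2}\sigma\big)-\zeta .
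$$
We have rational certificates
\begin{equation}\label{cert}
\zeta x^{-a_l}\preceq\zeta(\mu+2n),\qquad\zeta(x_j-1)^2\preceq\zeta(x_j-x_j^{-1})^2\preceq\zeta\mu .
\end{equation}
The middle relation holds because $(x_j-x_j^{-1})^2=(x_j-1)^2(1+x_j^{-1})^2$, and the other two follow from AM--GM. Set $x_0=1$. Let $\bM$ be a moment cone with rational data which respects (\ref{cert}) and whose set $B$ contains $B_0$ and all monomials
$$
\sqrt\zeta\,x_j,\qquad\sqrt\zeta\,x_j^{\pm b/2},\qquad\sqrt\zeta\,x^{-a_l/2},\qquad\sqrt\eta\,x^{a_l/2}x_j\qquad(0\leq j\leq n).
$$
Elements of $\bM$ restrict to elements of $\bM_0$. Let
$$
\cA=\{X\in\bM:X(1)=1\},\qquad\cO=\{X\in\cA:o(X)\geq1/2\}.
$$
We say that $X,Y\in\cA$ are {\sl in conflict} if $\Lambda=X\circ Y$ satisfies $\Lambda(p)<0$. Every summand of $p$ other than $-\zeta$ is a sum of squares of elements of ${\rm Lin}\,B$. So in a conflict
\begin{equation}\label{conflict}
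N\Lambda(d^2+1)<\Lambda(\zeta),\qquad N\Lambda(\zeta\mu)<\Lambda(\zeta),\qquad\Lambda(\eta)<2\Lambda(\zeta).
\end{equation}
By Lemma \ref{alternative}, both functionals are then positive at $\eta$ and $\zeta$, and at least one of them is in $\cO$.

\step{2} {\bf Good functionals.} Put $H_l(X)=[X(\eta x^{a_l}x_ix_j)]_{i,j=0}^n$. We say that $X\in\cA$ {\sl dominates} a functional $Z$ in the variables $x$ if
\begin{equation}\label{dom}
Z(1)=X(\eta),\qquad H_l(X)-c\,[Z(x^{a_l}x_ix_j)]_{i,j=0}^n\hbox{ is positive semidefinite for all }l .
\end{equation}
We call $X$ {\sl good} if it dominates $X(\eta)\delta_y$ for some $y>0$. We claim that
\begin{quote}
{\bf A.} If $X,Y$ are in conflict and $o(X)\geq1/72$, then $X$ is good.
\end{quote}
Let $P_j=X(\zeta x_j^b)X(\zeta x_j^{-b})/X(\zeta)^2$, and let $P_j'$ be the same quantity for $Y$. Both are $\geq1$ by the Cauchy inequality. By (\ref{conflict}),
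$$
\sum_j\big(2\sqrt{P_j}-2\big)\leq\sum_j\Big(2\sqrt{P_jP'_j}-2\Big)\leq{\Lambda(\zeta\mu)\over\Lambda(\zeta)}<{1\over N}.
$$
Being good is invariant under dilations of $x$, so we may assume $X(\zeta x_j^b)=X(\zeta x_j^{-b})$. Then $X(\zeta\mu)\leq X(\zeta)/N$, and by (\ref{cert})
$$
X(\zeta x^{-a_l})\leq(2n+1)X(\zeta),\qquad X(\zeta(x_j-1)^2)\leq X(\zeta)/N .
$$
Put $y_j=X(\sqrt{\eta\zeta}\,x_j)/X(\sqrt{\eta\zeta})$. The Cauchy inequality for $\sqrt\eta$ and $\sqrt\zeta(x_j-1)$ gives $(y_j-1)^2\leq72/N<1/4$. Hence $y>0$ and $y^{a_l}\leq2^b$. For any affine $\ell$, the Cauchy inequality for $\sqrt\eta\,x^{a_l/2}\ell$ and $\sqrt\zeta\,x^{-a_l/2}$ gives
$$
X(\eta x^{a_l}\ell^2)\geq{X(\sqrt{\eta\zeta})^2\ell(y)^2\over X(\zeta x^{-a_l})}\geq{X(\eta)\ell(y)^2\over72(2n+1)}\geq cX(\eta)y^{a_l}\ell(y)^2,
$$
which proves {\bf A}. Our second claim is
\begin{quote}
{\bf B.} Let $X$ dominate a functional $Z$ with $Z(\sigma(y\circ x))\geq Z(1)$ for all $y>0$. Then $X$ is in conflict with no good $Y$. In particular, since $\sigma\geq1$, two good functionals are never in conflict.
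\end{quote}
Indeed, let $Y$ dominate $Y(\eta)\delta_y$, and identify $\ell_l$ with its vector of coefficients. Using the Schur Product Theorem twice, we get
$$
\Lambda(\eta\sigma)=\sum_l\ell_l^T[H_l(X)\circ H_l(Y)]\ell_l\geq c^2Y(\eta)Z(\sigma(y\circ x))\geq c^2\Lambda(\eta).
$$
Therefore $\Lambda(p)\geq\Lambda(Nd^2+N+\eta-\zeta)\geq\Lambda(Nd^2+N+d)\geq0$.

\step{3} {\bf The set.} Define
\begin{eqnarray*}
C&=&\{X\in\cA:X\hbox{ is in conflict with no }Y\in\cO\},\\
C_0&=&\{X\in\cA:X\hbox{ is in conflict with no }Y\in\cA\}.
\end{eqnarray*}
Both sets are convex, and $C_0$ is $\SDP$-representable by Lemma \ref{dual}. By {\bf A} and {\bf B}, we have $\cO\subset C$. Since every conflict involves a member of $\cO$,
\begin{equation}\label{union}
C=C_0\cup\cO .
\end{equation}
Let $\bC$ be the closed conic hull of $C$. We define $\cC$ by intersecting $\bC$ with the unit box and projecting onto the coordinates which correspond to the monomials of $p$. Its description is computable by quantifier elimination.

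If $C=C_0\cup C_1$, then $\bC$ is the sum of the closed conic hulls of $C_0$ and $C_1$; the sum is closed since both terms lie in the closed pointed cone $\bM$. So, to represent $\cC$, it suffices to find a convex set $C_1$ with
\begin{equation}\label{between}
\cO\setminus C_0\subset C_1\subset C
\end{equation}
and to represent its closed conic hull.

\step{4} {\bf Proof of (i).} Let $\bM'$ be a moment cone in the variables $x$ which respects $1\preceq\sigma$ and whose set $B$ contains $1$ and all $x^{a_l/2}x_j$. Let $C_1$ consist of the $X\in\cA$ which dominate some $Z\in\bM'$. By (\ref{dom}), $C_1$ is $\EXP$-representable, and it is $\SDP$-representable if the certificate is rational. It contains all good functionals, so it contains $\cO\setminus C_0$ by {\bf A}. Let $X\in C_1$ be in conflict with $Y\in\cO$. Then $Y$ is good by {\bf A}, which contradicts {\bf B} because $\bM'$ is invariant under dilations. Thus (\ref{between}) holds, and Lemma \ref{dual} completes the proof.

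\step{5} {\bf Proof of (ii).} All evaluations belong to $\cO$. Hence $\cC$ and $p$ satisfy the assumptions of Proposition \ref{invariant}, and $p\in\Sigma_\rho$. Proposition \ref{mult}, with $m=1$ and $P_0=N$, provides a {\sl constant} $\Phi$ such that
$$
\hbox{$1\over2$}+c^{-2}\sigma+\Phi\in\Sigma_\rho,\qquad N\mu-1-\Phi\in\Sigma_\rho .
$$
Since $\mu(1,\dots,1)=0$, we have $\Phi\leq-1$. So $\sigma-c^2/2\in\Sigma_\rho$.

\step{6} {\bf Proof of (iii).} Put $p_0={1\over2}N(d^2+1)+3\sqrt{\eta\zeta}-\zeta$. Let $\cO_0$ consist of the $Y\in\bM_0$ with $Y(1)=1$, $Y(\sqrt{\eta\zeta})\geq0$ and $o(Y)\geq1/2$, and let
$$
\bW=\{X\in\bM_0:(X\circ Y)(p_0)\geq0\ \ \forall Y\in\cO_0\}.
$$
We may assume that the set $B$ of $\bM$ contains $(\eta\zeta)^{1/4}$, so that members of $\cO$ restrict to members of $\cO_0$.

We have $\cO_0\subset\bW$. Indeed, let $X,Y\in\cO_0$ and $\Lambda(p_0)<0$. Then $|\Lambda(d)|\leq{1\over2}\Lambda(d^2+1)<\Lambda(\zeta)/N$, whence $\Lambda(\eta)\geq\Lambda(d)+\Lambda(\zeta)\geq\Lambda(\zeta)/2$. It follows that $3\Lambda(\sqrt{\eta\zeta})\geq{3\over2}\sqrt{\Lambda(\eta)\Lambda(\zeta)}>\Lambda(\zeta)$, a contradiction. In particular, $\bW$ contains all evaluations, and so is a regular cone.

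Let $C_1$ consist of the $X\in\cA$ whose restrictions lie in $\bW$. Then $\cO\subset C_1$. Suppose that $X\in C_1$ is in conflict with $Y\in\cO$. From $\Lambda(p_0)\geq0$ and (\ref{conflict}) we get $\Lambda(\sqrt{\eta\zeta})\geq\Lambda(\zeta)/6$, and then $o(X)o(Y)=o(\Lambda)\geq1/72$. By {\bf A} both functionals are good, contradicting {\bf B}. So (\ref{between}) holds. The closed conic hull of $C_1$ consists of the $X\in\bM$ whose restrictions lie in $\bW$, which gives the required representation. \qed

\section{Proofs of the theorems}\label{proofs}
\subsection{A system which runs the machine: Theorem \ref{th1}}
{\bf 1$^o$.} Add to the machine a third counter, and insert an increment of this counter after every original instruction. Then a run never repeats a configuration. Moreover, the states split into {\sl even} (original) and {\sl odd} (inserted) ones, and every transition changes parity. We may assume that the initial state $q_0$ is not halting.

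Encode a counter value $\kappa$ by $1-2^{-\kappa}$, and call any pair $(q,\alpha)$, with $q$ a state and $\alpha\in[0,1]^3$, a configuration. Every transition $e\geq1$ acts by a rational affine map $A_e$ on a box $P_e$. An increment is $\alpha_j\mapsto(1+\alpha_j)/2$. A decrement is $\alpha_j\mapsto2\alpha_j-1$ on $\{\alpha_j\geq1/2\}$. A successful zero test is the identity on $\{\alpha_j=0\}$. The boxes of the transitions leaving one state are disjoint, so a configuration has at most one successor. The initial configuration is $z_0=(q_0,\alpha^0)$, $\alpha^0=(1-2^{-k},0,0)$.

\step{2} The system has six variables, split into an even and an odd block of three. For a transition $e$ leaving a state $q$, let $\gamma_e(\alpha)$ have $\alpha$ in the block of the parity of $q$ and $A_e\alpha$ in the other block, and let $G_e=\gamma_e(P_e)$. Let $\gamma_0$ have $\alpha^0$ in the even block and $0$ in the odd one. For every nonhalting state $q$ we require that
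\begin{equation}\label{machine}
\sum_{e\ {\rm leaving}\ q}\phi_e-{1\over2}\sum_{e\ {\rm entering}\ q}\phi_e-{1\over2}\,{\bf1}_{q=q_0}\,\phi_0=0
\end{equation}
when the variables of the block of the opposite parity are equal to $1$.

Let the $\phi_e$ be series with summable coefficients. For a nonhalting configuration $z=(q,\alpha)$, let $\xi(z)$ be the coefficient of $t^{\gamma_e(\alpha)}$ in $\phi_e$, where $e$ is the transition applicable at $z$; put $\xi(z)=0$ if there is none. Then (\ref{machine}) reads
\begin{equation}\label{flow}
\xi(z)={1\over2}\sum_{z'\to z}\xi(z')+{1\over2}\,{\bf1}_{z=z_0}.
\end{equation}
The right hand side is a contraction in $\ell_1$, so (\ref{flow}) has exactly one summable solution. It equals $2^{-j-1}$ at the $j$-th configuration of the run ($j=0,1,\dots$, as long as the machine has not halted), and $0$ elsewhere.

Thus the system always has a small solution, and for $k\in\cH$ it is finite and has rational exponents. Conversely, suppose that there is a solution in log-polynomials. Deleting all terms with logarithms commutes with the substitutions $t_j=1$, so there is a solution in signomials. Then the solution of (\ref{flow}) has finite support, and $k\in\cH$.

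\step{3} Let $\cC_k$ be the set produced from this system by Propositions \ref{ineq} and \ref{body}. It does not depend on the o-minimal structure. Only $\gamma_0$ depends on $k$, so after padding with zero coordinates the dimension is independent of $k$. Items (i) of the two propositions give (a), items (ii) give (b), and Proposition \ref{body}(iii) gives (c). \qed

\subsection{A system with an irrational exponent: Theorem \ref{th2}}
Add to the previous system two variables $u,v$, in which the old unknowns have zero exponents. Add two unknowns $\phi',\phi''$ with the polytopes
$$
G'=\{(\gamma_0,a,a):0\leq a\leq1\},\qquad G''=\{(\gamma_0,a,0):0\leq a\leq1\},
$$
and two equations
$$
\phi'-\phi''=0\ \hbox{ when }v=1,\qquad\phi'-\hbox{$1\over2$}\phi''=0\ \hbox{ when }v=\hbox{$1\over3$}.
$$
Finally, in equation (\ref{machine}) for $q_0$ replace $\phi_0$ with $\phi_0-\phi''$, and impose this equation at $u=1$ only. Let $\cC'_k$ be the set produced from the new system.

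For signomials, the two new equations say that $\phi'=t^{\gamma_0}\varphi(uv)$ and $\phi''=t^{\gamma_0}\varphi(u)$, where
$$
\varphi(u/3)=\varphi(u)/2 .
$$
The choice $\varphi(u)=u^{\log_32}$, with all transition unknowns set to zero, is a small solution with three terms, whatever $k$. By items (i) of Propositions \ref{ineq} and \ref{body}, this gives (c). On the other hand, $\log_32$ is irrational, so a solution in rational signomials has $\varphi=0$. Such solutions are therefore those of the previous system: a small one exists for $k\in\cH$, and none exists for $k\notin\cH$. Applying the two propositions with the semialgebraic structure, we get (a) and (b). \qed

\appendix
\section{Proof of Lemma \ref{rigid}}\label{appA}
{\bf 1$^o$.} Write
$$
h=\sum_{\gamma\in[0,1)^m}\sum_\beta\eta^\gamma(\ln\eta)^\beta h_{\gamma\beta},
$$
where the $h_{\gamma\beta}$ are polynomials in $\eta$ whose coefficients are log-polynomials in $\zeta,w$. We claim that if $h$ vanishes on $Z_0$, then so does every $h_{\gamma\beta}$.

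Parameterize $Z_0$ by $\zeta,w$. Continue the identity $h=0$ analytically in $w_i$ along a path leading close to a root of $\chi$, once around the root, and back along the same path. The roots of $\chi$ are simple and nonzero. So $\ln w_i$ and $\ln\zeta_i$ return to their values, while $\ln\eta_i=\ln\zeta_i+\ln\chi(w_i)$ gains $2\pi{\rm i}$. Hence at every point of $Z_0$
$$
\sum_{\gamma,\beta}\eta^\gamma\,{\rm e}^{2\pi{\rm i}\gamma^T\kappa}(\ln\eta+2\pi{\rm i}\kappa)^\beta h_{\gamma\beta}=0\qquad\forall\kappa\in\bZ^m .
$$
Distinct characters of $\bZ^m$ are linearly independent over the polynomials in $\kappa$, and the claim follows.

\step{2} Let $h$ be $1$-admissible. For $(\gamma,\beta)\neq(0,0)$ the function $h_{\gamma\beta}$ does not involve $\eta$, so it is zero. Further, $h_{00}=\sum_ic_i\eta_i+h'(\zeta,w)$ vanishes on $Z_0$ and therefore equals $\sum_ic_id_i$. This is (i).

\step{3} Let $h$ be as in (ii), and let first $m=1$. Being nonnegative, $h$ vanishes on $Z_0$ together with $\partial h/\partial\eta$. The same is true for $g=h-cd_1^2$, where $c$ is the coefficient of $\eta^2$ in $h$. All $g_{\gamma\beta}$ have degree $\leq1$ in $\eta$, so by 1$^o$
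$$
g=d_1\sum_{\gamma,\beta}\eta^\gamma(\ln\eta)^\beta a_{\gamma\beta}(\zeta,w).
$$
The condition on the derivative says that the last sum vanishes on $Z_0$. By 1$^o$ again, all $a_{\gamma\beta}$ are zero, that is, $h=cd_1^2$. But $d_1^2$ has $3\rho+3>\rho$ terms, so $c=0$.

For general $m$, apply this result to the block $(\eta_1,\zeta_1,w_1)$, with the other blocks fixed so that $d_2=\dots=d_m=0$. We see that $h$ vanishes whenever $d_2=\dots=d_m=0$. Repeating the argument for the blocks $2,\dots,m$, we get $h=0$. \qed

\section{Proof of Lemma \ref{alternative}}\label{appB}
Put $M=\Lambda(\zeta)$ and $\epsilon=\sqrt{\Lambda(d^2)}$, so that $\epsilon<M/N$. We have $|\Lambda(d)|\leq\epsilon$ and $\Lambda(\zeta w^j)\geq0$, whence $\Lambda(\eta)\geq M-\epsilon\geq M/2$. In particular, $X$ and $Y$ are positive at $\eta$ and $\zeta$.

Let $u,v_0,\dots,v_\rho$ be vectors whose Gram matrix is that of the monomials $\eta,\zeta,\zeta w,\dots,\zeta w^\rho$ under $X$. Let $\bar u,\bar v_0,\dots,\bar v_\rho$ be such vectors for $Y$. Put
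$$
\Pi=\sum_{j=0}^\rho v_j\bar v_j^T,\qquad\Pi_1=\sum_{j=1}^\rho v_j\bar v_j^T .
$$
In the Frobenius norm, $\|u\bar u^T-\Pi\|=\epsilon$. Denote by $\delta(Q)$ the distance from a matrix $Q$ to the matrices of rank $\leq1$, so that $\delta(\Pi)\leq\epsilon$.

\step{1} We claim that $\delta(\Pi_1)\leq(\rho^3-1)\epsilon$. The second compound matrix satisfies $\|{\wedge^2}Q\|^2=\sum_{i<j}s_i^2s_j^2$, where $s_i$ are the singular values of $Q$. Hence
\begin{equation}\label{compound}
\|Q\|\,\delta(Q)/\sqrt2\leq\|{\wedge^2}Q\|\leq\|Q\|\,\delta(Q).
\end{equation}
We have $v_i^Tv_j=h_{i+j}$, where $h_k=X(\zeta^2w^k)$. By the Cauchy inequality, $h_0\geq X(\zeta)^2>0$, $h_0^2\leq h_kh_{-k}$ and $h_k^2\leq h_{k-1}h_{k+1}$. So the sequence $h_k$ is positive and log-convex. This has two consequences, valid for the $\bar v_j$ as well:
\begin{itemize}
\item for $i<j$ and $k<l$, $\langle v_i\wedge v_j,v_k\wedge v_l\rangle=h_{i+k}h_{j+l}-h_{i+l}h_{j+k}\geq0$;
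\item for $0<i<j$, the acute angle between $v_i$ and $v_j$ does not exceed that between $v_0$ and $v_j$. Indeed, $h_{i+j}/h_j$ is at least $h_{2i}/h_i$ and at least $h_i/h_0$, so that $h_{i+j}^2/h_{2i}\geq h_j^2/h_0$.
\end{itemize}
Let $n_j=\|v_j\|\|\bar v_j\|$, $n_*=\max_{j\geq1}n_j$ and $\omega_{ij}=\|v_i\wedge v_j\|\|\bar v_i\wedge\bar v_j\|$. The terms of
$$
{\wedge^2}\Pi=\sum_{i<j}(v_i\wedge v_j)(\bar v_i\wedge\bar v_j)^T
$$
have nonnegative inner products. So, by (\ref{compound}),
$$
\omega_{ij}\leq\|{\wedge^2}\Pi\|\leq(\rho+1)\max[n_0,n_*]\,\epsilon .
$$
For $1\leq i<j$ this implies $\omega_{ij}\leq(\rho+1)n_*\epsilon$. This is clear if $n_0\leq n_*$. If $n_0>n_*$, the comparison of angles gives $\omega_{ij}\leq n_i\omega_{0j}/n_0\leq(\rho+1)n_i\epsilon$. The terms of $\Pi_1$ also have nonnegative inner products, so $\|\Pi_1\|\geq n_*$. By (\ref{compound}),
$$
\delta(\Pi_1)\leq\sqrt2\,{\rho(\rho-1)\over2}\,(\rho+1)\epsilon\leq(\rho^3-1)\epsilon,
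$$
as claimed.

\step{2} It follows that $\delta(u\bar u^T-v_0\bar v_0^T)\leq\rho^3\epsilon<M/300$. On the other hand,
$$
u\bar u^T-v_0\bar v_0^T=U\,{\rm Diag}\{\Lambda(\eta),-M\}\,\bar U^T,\qquad U=\Big[{u\over X(\eta)},{v_0\over X(\zeta)}\Big],\quad\bar U=\Big[{\bar u\over Y(\eta)},{\bar v_0\over Y(\zeta)}\Big].
$$
The second singular value of this matrix is at least $s\bar sM/2$, where $s,\bar s$ are the second singular values of $U,\bar U$. Thus $s\bar s<1/150$, and by symmetry we may assume that $s\leq0.1$. This means that
$$
X\big([a\eta/X(\eta)-a'\zeta/X(\zeta)]^2\big)\leq0.01
$$
for a unit vector $(a,a')$. Since $X(1)=1$, the Cauchy inequality gives $|a-a'|\leq0.1$, so we may assume $a,a'\geq1/2$. The overlap is invariant under dilations. After a dilation of $\eta$ and $\zeta$ we have $X(\zeta)=1$ and $X((\eta-\zeta)^2)\leq0.04$, whence $0.8\leq X(\eta)\leq1.2$. The identity
$$
(\eta-\zeta)^2=(\sqrt\eta-\sqrt\zeta)^4+4(\eta^{3/4}\zeta^{1/4}-\eta^{1/4}\zeta^{3/4})^2
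$$
and the Cauchy inequality yield $X((\sqrt\eta-\sqrt\zeta)^2)\leq0.2$. Hence $X(\sqrt{\eta\zeta})\geq0.8$, and $o(X)\geq0.64/1.2>1/2$. \qed

\begin{thebibliography}{99}
\bibitem{Averkov} G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. {\em SIAM J. Appl. Algebra Geom.} 3, 2019.
\bibitem{BTN} A. Ben-Tal and A. Nemirovski. {\em Lectures on Modern Convex Optimization}. SIAM, 2001.
\bibitem{BKT} M. Bodirsky, M. Kummer and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.
\bibitem{DKN} G. De las Cuevas, A. Klingler and T. Netzer. Polynomial decompositions with invariance and positivity inspired by tensors. arXiv:2109.06680.
\bibitem{vdD} L. van den Dries. {\em Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Fawzi} H. Fawzi. On representing the positive semidefinite cone using the second-order cone. {\em Math. Program.} 175, 2019.
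\bibitem{GN} J. Gouveia and T. Netzer. Positive polynomials and projections of spectrahedra. {\em SIAM J. Optim.} 21, 2011.
\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. {\em Math. Oper. Res.} 38, 2013.
\bibitem{cvx} M. Grant and S. Boyd. {\em CVX: Matlab software for disciplined convex programming}. \url{http://cvxr.com/cvx}.
\bibitem{HN} J. W. Helton and J. Nie. Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. {\em SIAM J. Optim.} 20, 2009.
\bibitem{JN} A. Juditsky and A. Nemirovski. On well-structured convex-concave saddle point problems and variational inequalities with monotone operators. arXiv:2102.01002.
\bibitem{KCG} P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. {\em Theoret. Comput. Sci.} 132, 1994.
\bibitem{Minsky} M. Minsky. {\em Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
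\bibitem{ICM} A. Nemirovski. Advances in convex optimization: conic programming. In {\em Proceedings of the International Congress of Mathematicians, Madrid 2006}, vol. I. EMS, 2007.
\bibitem{PR} V. Powers and B. Reznick. A note on mediated simplices. arXiv:1909.11008.
\bibitem{Sch18} C. Scheiderer. Spectrahedral shadows. {\em SIAM J. Appl. Algebra Geom.} 2, 2018.
\bibitem{Sch25} C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121.
\bibitem{DSP} P. Schiele, E. Luxenberg and S. Boyd. Disciplined saddle programming. arXiv:2301.13427.
\bibitem{Saunderson} J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. {\em SIAM J. Optim.} 30, 2020.
\bibitem{Wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. {\em J. Amer. Math. Soc.} 9, 1996.
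\end{thebibliography}
\end{document}
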